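# Stable Retrieval at and beyond the Gardner Capacity in Threshold-Linear Associative Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gardner capacity of a threshold-linear network counts patterns that can be made fixed points, whether stable or not. We prove that stability costs no capacity. At every gain and every load below the Gardner value, there are spherically normalized weights and time constants for which all patterns are exponentially stable. With equal time constants and arbitrary self-couplings, the stable capacity is exactly the infinite-gain Gardner value. If a vanishing fraction of the units may be wrong, networks with equal time constants and no self-couplings exceed that value, reaching $1/f$ patterns per unit for binary patterns of coding level $f$.

## I. Introduction

A network can retrieve a stored pattern only if the pattern attracts nearby states. How many memories are lost by asking for attractors rather than fixed points? For threshold-linear (TL) units, stability is decided by the spectrum of the weights restricted to the active units [3]. One weight matrix must therefore have extensively many stable submatrices, each of extensive size.

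Schönsberg, Roudi and Treves [1] extended Gardner's replica calculation [2] to TL units and obtained the capacity for fixed points. They observed that Hebbian learning can exceed it through inexact retrieval, and asked how far errors raise the bound. Convex thresholds of this kind can be derived rigorously for Gaussian inputs [4] and transferred to other inputs by universality [5], but these arguments do not address stability. The closest work on stability is by Cohen and Lengyel [6]. Using replica theory, random matrix approximations and simulations, they find that minimum-norm weights with equal time constants lose stability at a load below the capacity.

Here we prove that this loss can be avoided altogether, and that errors at $o(N)$ units raise the stable capacity strictly above the bound. Our derivation of the fixed-point threshold uses standard methods. The new step is the simultaneous stabilization of all patterns. It builds on the diagonal stabilization theorem of Fisher and Fuller [7], and on the observation that parity machines store an unbounded number of bits per weight [8].

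## II. Model Description

There are $N$ fully connected units and $p$ patterns, with $p/N\to\alpha>0$. The entries $\eta_i^\mu$ are independent copies of a variable $\eta\ge0$ with all moments finite. Set
$$f=\Pr(\eta>0)\in(0,1),\quad d_1=E\eta,\quad d_2=E\eta^2,\quad d_3=d_2-d_1^2,\quad a=d_1^2/d_2 .$$
The activities evolve by
$$\tau_i\dot v_i=-v_i+\Big[\sum_jW_{ij}v_j-\theta_i\Big]^+,\qquad \tau_i>0. \tag{1}$$
The model of [1], with gain $g$, couplings $J$ and threshold $\vartheta$, corresponds to $W=gJ/\sqrt{N-1}$, that is,
$$W_{ii}=0,\qquad \sum_jW_{ij}^2=g^2,\qquad \theta_i=\theta=g\vartheta. \tag{2}$$
It prescribes only the fixed-point equations, which do not involve the $\tau_i$.

Put $A=I-W$. A vector $v\ge0$ with support $S$ is a fixed point when $(Av)_i+\theta_i$ is zero on $S$ and nonnegative off $S$. It is *strict* if these last inequalities are strict. An *attractor* is a strict fixed point for which all eigenvalues of $\mathrm{diag}(\tau_i^{-1})_SA_S$ have positive real part, where $A_S$ is the principal submatrix. Near a strict fixed point, (1) is linear and block triangular, so attractors are exponentially stable.

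We write "whp" for "with probability tending to one".

## III. Stability Analysis

For a standard Gaussian $z$, define
$$F(x,s)=f(1+x^2)+2d_1xs+d_2s^2+(1-f)E\big([z-x]^+\big)^2,\qquad \Phi(s)=\min_xF(x,s),$$
$$\alpha_c(g)=1/\Phi\big(1/(g\sqrt{d_3})\big),\qquad \alpha_G=\alpha_c(\infty)=1/\Phi(0). \tag{3}$$
The function $F$ is jointly convex, and its minimizer $x_0$ at $s=0$ is positive. Hence $\Phi$ is convex and $\Phi'(0)=2d_1x_0>0$. So $\alpha_c$ increases with $g$, and $1<\alpha_G<1/f$.

The value $\alpha_G$ is that of [1]. At finite gain, Eq. (3) of [1] has $fd_1$ and $fd_2$ where $F$ has $d_1$ and $d_2$. That formula is therefore correct when those two moments, but not $d_3$, are taken over active entries only.

**Theorem 1.** *Fix $0<g<\infty$ and $\vartheta\ne0$.*

*(a) If $\alpha<\alpha_c(g)$, then whp there are weights obeying (2) and time constants for which all $p$ patterns are attractors.*

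*(b) If $\alpha>\alpha_c(g)$, then whp no weights obeying (2) make all patterns fixed points.*

The condition $\vartheta\neq0$ is necessary in (a), since otherwise every pattern lies on a ray of fixed points.

By [7], widely separated time constants stabilize a matrix whose leading principal minors are positive. We must therefore control the signs of order $N^2$ minors, while leaving almost all weights free to satisfy the fixed-point equations. We reserve $o(N)$ of the units as *helpers* and call the others *ordinary*. The outgoing weights of the helpers are arranged so that the sign of each minor is a product of many linear forms in the on/off states of the helpers. These parity equations can be solved with $o(N^2)$ weights.

The construction also works in a second setting, governed by
$$\frac1{\alpha_*}=\inf_{s<0}\Phi(s)=\inf_x\Big\{f+(f-a)x^2+(1-f)E\big([z-x]^+\big)^2\Big\}. \tag{4}$$
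Since $\Phi'(0)>0$, we have $\alpha_G<\alpha_*\le1/f$.

**Proposition 1.** *Fix a common threshold $\theta\neq0$ and consider either of the following settings.*

*(I) $\alpha<\alpha_c(g)$ with $g<\infty$, $v^\mu=\eta^\mu$, and $W$ is to obey (2).*

*(II) $\alpha<\alpha_*$, and $v^\mu$ is obtained from $\eta^\mu$ by silencing helper entries independently, down to a coding level $f_0\le f$ with $\alpha<\alpha_G(f_0)$. Here $W_{ii}$ is to be $0$ for helpers and $2$ for ordinary units.*

*Whp there is such a $W$ for which every $v^\mu$ is a strict fixed point and, in one fixed ordering of the units, every $A_{S_\mu}$ has positive leading principal minors. Here $S_\mu$ is the support of $v^\mu$.*

A suitable $f_0$ exists because $\alpha_G(f_0)\to\infty$ as $f_0\to0$. In setting (I) we put $f_0=f$. All proofs are in the Supplemental Material.

## IV. Comparison with the Gardner Bound: self-couplings

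If self-couplings are allowed, fixed points alone impose no bound, since $W=I$ with zero thresholds fixes every pattern. Requiring stability restores exactly the Gardner value.

**Theorem 2.** *Let all $\tau_i=1$, and allow arbitrary real weights, self-couplings and thresholds. Whp, all patterns can be made attractors if $\alpha<\alpha_G$, and they cannot if $\alpha>\alpha_G$.*

## V. Comparison with the Gardner Bound: retrieval errors

Now require both equal time constants and zero self-couplings. Errorless storage is then impossible above $\alpha_G$, by Theorem 2. A vanishing error rate changes this.

**Theorem 3.** *Let all $\tau_i=1$ and $W_{ii}=0$, and leave the other weights and the thresholds unconstrained. If $\alpha<\alpha_*$, there is a deterministic set of $o(N)$ units such that, whp, some network has for every $\mu$ an attractor equal to $\eta^\mu$ outside that set. If $\alpha<\alpha_G$, the set can be a single unit.*

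Thus, at unbounded gain, the errorless bound does not survive any positive error rate. Like the Hebbian capacity in [1], $\alpha_*$ depends on the sparsity $a$. For binary patterns $a=f$, so $\alpha_*=1/f$. At $f=1/2$ this is $2$, against $\alpha_G\approx1.44$. As $f\to0$, $\alpha_G\sim[2f\ln(1/f)]^{-1}$ [1], so the ratio diverges.

## VI. Discussion

The stability transition found in [6] is not a barrier for TL networks once weights and time scales are optimized. Our results are existence statements, however. The networks have very widely separated time scales, and we give no bound on basin size or noise tolerance, and no learning rule.

Two questions remain open. One is whether $\alpha_G$ is attainable with equal time constants, no self-couplings and no erroneous unit, all at once. The other is whether $\alpha_*$ is optimal in Theorem 3.

## Supplemental Material

Constants $c,C>0$ depend only on fixed parameters. We write $|\cdot|$ for Euclidean norm or cardinality.

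### A. Derivation of the fixed-point bound

We use four known facts.

**(F1)** [9] A $p\times N$ matrix with i.i.d. centered entries of finite fourth moment has norm $O(\sqrt N)$ whp. We work throughout on this event for the centered patterns, before and after silencing. It covers all their submatrices.

**(F2)** [10] A vector of $n$ independent copies of $\eta$ lies in a given $d$-dimensional subspace with probability at most $\max(f,1-f)^{n-d}$.

**(F3)** [11] Let $B$ be $n\times n'$ with i.i.d. nonconstant entries and $n\ge(1+\delta)n'$. For any deterministic $B_0$, the least singular value of $B+B_0$ is at least $c\sqrt n$ with probability $1-e^{-cn}$.

It follows that, with probability $1-e^{-cn}$,
$$|Bw-\theta\mathbf 1|\ge c\sqrt n\,|w|\quad\text{for all }w,\theta. \tag{5}$$
Indeed, subtracting from every row the row with the smallest residual eliminates $\theta$ and at most doubles the norm. Condition on that row and take a union bound over its $n$ choices. The exponential bound also allows a union bound over deleting $\delta'n$ rows, or adding $\delta'n$ columns from a pool of size $O(n)$, when $\delta'$ is small.

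**(F4)** [12] Let $\mathcal K,\mathcal U$ be compact convex sets, $\psi$ continuous and convex–concave, and $G,z,z'$ independent standard Gaussian arrays. For every $\nu$,
$$\Pr\Big(\min_{w\in\mathcal K}\max_{u\in\mathcal U}\{u^TGw+\psi(w,u)\}>\nu\Big)\le2\Pr\Big(\min_{w\in\mathcal K}\max_{u\in\mathcal U}\{|w|\,z\cdot u-|u|\,z'\cdot w+\psi(w,u)\}\ge\nu\Big).$$

**Lemma 1.** *Let $X$ be $n'\times n$, with $n'\asymp n$ and i.i.d. standardized entries having all moments. Let $\mathcal K\subset\{\|w\|_\infty\le L/\sqrt n\}$ be nonempty, compact and convex. Let $\mathcal C$ be a product of sets $\mathcal C_\mu$, each equal to $\{y_\mu\}$ or $(-\infty,y_\mu]$, with $\sum y_\mu^4\le Ln$. Suppose that, with probability at least $1/2$,*
$$\min_{w\in\mathcal K}\big[\mathrm{dist}(|w|z,\mathcal C)-z'\cdot w\big]^+\le\nu\sqrt n. \tag{6}$$
*Then for each $\epsilon>0$, $\min_{\mathcal K}\mathrm{dist}(Xw,\mathcal C)\le(\nu+\epsilon)\sqrt n$ with probability $1-O(n^{-2})$.*

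*Proof.* We have $\mathrm{dist}(x,\mathcal C)=\max_u u\cdot(x-y)$, over $|u|\le1$ with $u_\mu\ge0$ on the half-lines. The second min–max in (F4) is then at most the left side of (6). The quantities involved are $O(1)$-Lipschitz in the Gaussian variables, so Gaussian concentration gives
$$E\min_{\mathcal K}\mathrm{dist}(Gw,\mathcal C)^2\le(\nu\sqrt n+O(1))^2.$$

Take a $\delta$-net $\mathcal N\subset\mathcal K$ with $\log|\mathcal N|=O_\delta(n)$, and set
$$l_\mu(w)=\mathrm{dist}(X_\mu\cdot w,\mathcal C_\mu)^2,\qquad \Psi(X)=-\beta^{-1}\log\sum_{w\in\mathcal N}e^{-\beta\sum_\mu l_\mu(w)}.$$
Choose $\delta$ small and then $\beta$ large. It now suffices to show that $\Psi(X)$ concentrates, on the scale $n$, around $E\Psi(G)$.

Removing row $\mu$ lowers $\Psi$ by $-\beta^{-1}\log\Omega$. Here $\Omega=\langle e^{-\beta l_\mu}\rangle$, and the Gibbs average uses only the other rows. By Jensen's inequality this amount lies in $[0,\langle l_\mu\rangle]$, so its $L^4$ norm is $O(1+y_\mu^2)$. Burkholder's inequality gives $E|\Psi-E\Psi|^4=O(n^2)$.

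Each moment $E\Omega^k$ involves a bounded Lipschitz function of $k$ projections $X_\mu\cdot w^1,\dots,X_\mu\cdot w^k$. By the Lindeberg central limit theorem and the bound on $\|w\|_\infty$, it changes by $o(1)$, uniformly, when row $\mu$ is made Gaussian. By polynomial approximation, so does $E\min(-\log\Omega,M)$. Truncation at $M$ costs $O((1+y_\mu^4)/M)$. Replacing the rows one at a time gives $E\Psi(X)-E\Psi(G)=o(n)$. ∎

In the next two lemmas, $H$ is a $p\times n$ matrix of copies of $\eta$, with $n/N\to1$, and $X=(H-d_1)/\sqrt{d_3}$. The target $\xi\in\mathbb R^p$ is independent of $H$, has i.i.d. entries, and has support $\mathcal A$. Its law is that of $\eta$, possibly thinned, and $\Phi_\xi$ denotes $\Phi$ for that law. Both lemmas hold on the event (F1), outside a further event of probability $O(N^{-2})$. They therefore apply to all units at once.

**Lemma 2.** *Let $\varsigma\in\{-1,0,1\}$, $0<g_0<g_1$ and $\theta\in\mathbb R$. Suppose $\alpha\Phi_\xi(s)<1$ for $s=\varsigma/(g_0\sqrt{d_3})$. There is $\epsilon>0$ such that, for every $e$ with $|e|\le\epsilon\sqrt N$, some $w$ with $|w|<g_1$ makes $Hw+e-\theta\mathbf1$ equal to $\varsigma\xi$ on $\mathcal A$ and negative off $\mathcal A$.*

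*Proof.* Let $x$ be the minimizer in $\Phi_\xi(s)$. Take $\mathcal C_\mu=\{x+s\xi_\mu\}$ on $\mathcal A$ and $\mathcal C_\mu=(-\infty,x-\kappa]$ elsewhere. Take
$$\mathcal K=\Big\{|w|\le1,\ \|w\|_\infty\le L/\sqrt n,\ \sum w_j=0\Big\}.$$
With probability $1-O(N^{-2})$, $\mathrm{dist}(z,\mathcal C)^2/p$ is within $O(\kappa)$ of $\Phi_\xi(s)$. Clipping, centering and normalizing $z'$ gives a unit vector $w\in\mathcal K$ with $z'\cdot w/\sqrt n$ as close to $1$ as desired, for $L$ large. So for small $\kappa$, and all $\xi$ outside an event of probability $O(N^{-2})$, (6) holds with $\nu=0$.

Lemma 1 gives $w_1\in\mathcal K$ with $\mathrm{dist}(Xw_1,\mathcal C)\le\epsilon\sqrt n$. Put
$$w_0=g_0w_1+\frac{\theta-g_0\sqrt{d_3}\,x}{d_1n}\mathbf 1.$$
Let $\mathcal D_b$ be the set of vectors equal to $\theta+\varsigma\xi$ on $\mathcal A$ and at most $\theta-b$ elsewhere. With $2b=g_0\sqrt{d_3}\,\kappa$, we have $\mathrm{dist}(Hw_0+e,\mathcal D_{2b})\le C\epsilon\sqrt N$.

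Next we make the solution exact. Since $\Phi_\xi>\Pr(\xi_\mu>0)$, the set $\mathcal A$ has size at most $(1-c)N$. Let $\Pi$ be the projection onto zero-sum vectors. By (5), there are $c_1,\delta>0$, independent of $\epsilon$, such that $|\Pi H^T\lambda|\ge2c_1\sqrt N|\lambda|$ whenever $\lambda$ is supported on $\mathcal A$ and at most $\delta N$ further indices. Minimize
$$\mathrm{dist}\big(H(w_0+\Delta)+e,\mathcal D_b\big)+c_1\sqrt N\,|\Delta|$$
over zero-sum $\Delta$. The minimizer has $|\Delta|=O(\epsilon)$, so $|H\Delta|=O(\epsilon\sqrt N)$. Hence it violates at most $O(\epsilon^2N)\le\delta N$ inequalities of $\mathcal D_b$. If the distance were positive, its gradient would have norm at least $2c_1\sqrt N$, contradicting minimality. So $w=w_0+\Delta$ works. ∎

**Lemma 3.** *Let $\xi$ have the law of $\eta$, let $0<g\le\infty$, and let $\alpha>\alpha_c(g)$. There is no pair $(w,\theta)$ with $|w|\le g$ for which $Hw-\theta\mathbf 1$ equals $\xi$ on $\mathcal A$ and is nonpositive elsewhere.*

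*Proof.* Let $s=1/(g\sqrt{d_3})$, let $x$ be the minimizer, and write $\Phi=\Phi(s)$. Define $\Lambda=z+x+s\eta$ if $\eta>0$, and $\Lambda=\min(z+x,0)$ otherwise. Then
$$E\Lambda=0,\qquad E\Lambda^2=\Phi,\qquad b:=E\Lambda\eta=\Phi'(s)/2>0,\qquad E\Lambda z=\Phi-sb.$$
Also $c_0=\Phi-\sqrt{\Phi/\alpha}$ is positive.

Apply Lemma 1 to $X^T$, with $\mathcal C=\{0\}$ and $\mathcal K$ the set of $\lambda/\sqrt p$ such that
$$\|\lambda\|_\infty\le L,\qquad\sum\lambda_\mu=0,\qquad\lambda_\mu\le-\kappa\ \text{ off }\mathcal A,\qquad\lambda\cdot\xi\ge(b-\epsilon)p.$$
To verify (6), start from $\Lambda(z'_\mu,\xi_\mu)$. Clip it, lower its entries off $\mathcal A$ to at most $-\kappa$, and shift its entries on $\mathcal A$ to make the sum zero. For $L$ large and $\kappa$ small, this changes it by an arbitrarily small multiple of $\sqrt p$. Thus, for small $\epsilon$ and any $\epsilon'>0$, some $\lambda$ as above satisfies
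$$|X^T\lambda|\le p\big([sb-c_0/2]^++\epsilon'\big).$$

Suppose $Hw-\theta\mathbf1=\xi-\zeta$, with $\zeta\ge0$ supported off $\mathcal A$. Pairing with $\lambda$ gives
$$(b-\epsilon)p+\kappa\|\zeta\|_1\le\sqrt{d_3}\,|w|\,|X^T\lambda|. \tag{7}$$
For finite $g$ we have $\sqrt{d_3}|w|\le1/s$, and (7) fails for small $\epsilon,\epsilon'$.

For $g=\infty$ we have $s=0$ and $\alpha>1$. Deleting the $\delta N$ largest entries of a vector $y$ leaves Euclidean norm at most $\|y\|_1/\sqrt{\delta N}$. So (5) gives $\|\xi-\zeta\|_1\ge cN|w|$. Since $\|\xi\|_1=O(N)$, the left side of (7) is positive and at least $c'N|w|$, with $c'$ independent of $\epsilon'$. Again (7) fails for small $\epsilon'$. ∎

### B. General position of the solutions

In Sects. B–E we are in either setting of Proposition 1, so $f\alpha<1$. Let $R$ be the set of ordinary units, and put $R_\mu=R\cap S_\mu$ and $\mathcal A_i=\{\mu:i\in S_\mu\}$. The changes of the weights from $R$ to unit $i$ that preserve its equality constraints form the space
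$$L_i=\{w\in\mathbb R^R:\ w_i=0\text{ if }i\in R,\quad w\cdot v^\mu|_R=0\ \text{ for all }\mu\in\mathcal A_i\}.$$

**Lemma 4.** *There is a constant $K\ge2$ such that, whp, the following hold.*

*(a) For each $i$, the patterns in $\mathcal A_i$ are linearly independent on $R\setminus\{i\}$, and remain so after any $K$ further coordinates are deleted. In particular, $L_i$ projects onto any $K$ coordinates of $R\setminus\{i\}$.*

*(b) If $Y\subset S_\mu$ and $|Y|=K$, every $u\in\mathbb R^R$ supported on $R_\mu$ and orthogonal to all $L_i$, $i\in Y$, is a multiple of $v^\mu|_R$.*

*Proof.* Part (a) follows from (F2) and a union bound, for any constant $K$.

For (b), fix $\mu$ and $Y$, and let $\xi^\nu$ be the restriction of $v^\nu$ to $R'=R\setminus Y$. These vectors are independent of the sets $\mathcal A_i$, $i\in Y$. Choose $f'\in(f,1)$ with $f'\alpha<1$. Generate $\mathcal A_i\setminus\{\mu\}$ by first drawing a random set $\mathcal B_i\not\ni\mu$ of density $f'$, and then deleting its elements independently. The deletion probability is at least $1-f/f'$.

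By (F2), for a small $\delta$ independent of $K$, the following hold with probability $1-e^{-cN}$:

1. For each $i\in Y$, the vectors $\xi^\nu$, $\nu\in\mathcal B_i\cup\{\mu\}$, are linearly independent.
2. Any $\delta N$ of the vectors $\xi^\nu$, $\nu\neq\mu$, are linearly independent on $R'\setminus S_\mu$.

Work modulo $\xi^\mu$. Start with the space $U$ of vectors supported on $R'\cap S_\mu$, and intersect it with $\mathrm{span}\{\xi^\nu:\nu\in\mathcal A_i\}$ for each $i\in Y$ in turn. At one such step, consider the coefficient vectors on $\mathcal B_i$ whose linear combination lies in the current $U$. By 1, they form a space of dimension at most $\dim U$. By 2, each nonzero one has more than $\delta N$ nonzero entries.

Pick a nonzero coefficient vector and an unexamined index in its support, and reveal whether that index is deleted. If it is, require that coefficient to vanish, which lowers the dimension by one. We can repeat this $\lfloor\delta N\rfloor$ times unless the space becomes zero. Hence, with probability $1-e^{-cN}$, the step replaces $\dim U$ by at most $[\dim U-c'N]^+$. After $K>1+1/c'$ steps, $U=0$. A union bound covers all $\mu$ and $Y$.

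A vector $u$ as in (b), restricted to $R'$, lies in each of these spans. So $u-bv^\mu|_R$ is supported on $Y$ for some $b$. It is still orthogonal to each $L_i$, $i\in Y$, because $\mu\in\mathcal A_i$. By (a) it is supported on $\{i\}$ for every $i\in Y$, so it is zero. ∎

### C. Details of the helper circuit

Set
$$\ell=\lceil N^{1/64}\rceil,\qquad r=\ell^8,\qquad m=\ell^{12},\qquad n=rm\lceil\sqrt{\log N}\rceil.$$
Divide the patterns into $\lceil p/n\rceil$ classes of size at most $n$. Pattern $\mu$ has a class $\gamma(\mu)$ and a label $\iota(\mu)\le n$, and labels are distinct within a class. Number the ordinary units $k=1,\dots,|R|$.

The helpers are $r$ *hubs* $j=1,\dots,r$ and their *relays*. Each hub owns the following disjoint sets of relays:

- a source layer $P_j$ of $2\lceil N/\ell^9\rceil$ units;
- *blocks* of $2\ell^{10}$ units: one per class, one per label, one per ordinary unit $k\le\ell$, and one loop block;
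- a set $G_{j\gamma}$ of $m$ *gates* for each class $\gamma$;
- forty amplifier layers of $2\ell^{10}$ units.

There are $O(N/\sqrt{\log N})$ helpers in all. By Chernoff bounds, whp every pattern activates:

- at least $\rho=\lfloor f_0r/2\rfloor$ hubs;
- at least $f_0\ell^{10}$ units of each amplifier layer;
- more than $r$ ordinary units, including one with $k\le\ell$.

Each unit of $P_j$ receives weight $1/N$ from hub $j$. A block $Q$ of that hub receives a weight matrix $M$ from $P_j$. We say that $Q$ *transmits* $\phi\in\mathbb R^p$ if
$$\frac1N\sum_{q\in Q\cap S_\mu}\ \sum_{q'\in P_j\cap S_\mu}M_{qq'}=\phi_\mu\quad\text{for all }\mu.$$

**Lemma 5.** *Whp every block can transmit every $\phi$, using a matrix $M$ linear in $\phi$ with $\|M\|_F\le pN\|\phi\|_\infty$.*

*Proof.* Pair up the units of $Q$, and those of $P_j$. The differences of the activity indicators within pairs give vectors $x^\mu,x'^\mu$ with independent symmetric entries in $\{0,\pm1\}$. The tensor $x^\mu\otimes x'^\mu$ has squared norm at least $cN\ell$, except with probability $e^{-c\ell}$.

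Two applications of Khintchine's inequality bound the $L^{2q}$ norm of its inner product with any fixed unit tensor by $C_q$. By Minkowski's inequality, its squared projection on the span of the other $p-1$ tensors has $L^q$ norm at most $C_q^2p$. Taking $q$ large, its distance from that span is at least $2$, except with probability $N^{-4}$.

So the dual basis has norms at most $1/2$, and we combine it with coefficients $N\phi_\mu$. Passing from pairs to units doubles the Frobenius norm. A union bound over patterns and blocks completes the proof. ∎

Let $\zeta_j^\mu\in\{0,1\}^m$ indicate the active gates of $G_{j\gamma(\mu)}$ in pattern $\mu$. Consider any numbers $y_{kj}^\mu$ that are arbitrary for $k\le\ell$ and, for $k>\ell$, have the form
$$y_{kj}^\mu=w_{kj\gamma(\mu)}\cdot\zeta_j^\mu-\omega_{kj\iota(\mu)},\qquad w_{kj\gamma}\in\mathbb R^m,\ \omega_{kj\iota}\in\mathbb R. \tag{8}$$
Let $V=Nr+3$, and let $t\ge0$ be a small parameter. Prescribe the remaining weights out of the helpers of hub $j$ as follows. All weights out of helpers that are not listed are zero.

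1. The block of class $\gamma$ transmits $t\,1_{\gamma(\mu)=\gamma}$ and feeds each gate of $G_{j\gamma}$ with weight $t$. These gates feed each $k>\ell$ with weights $t^{V-kj-2}w_{kj\gamma}$.
2. The block of label $\iota$ transmits $t\,1_{\iota(\mu)=\iota}$ and feeds each $k>\ell$ with weight $-t^{V-kj-1}\omega_{kj\iota}$.
3. The block of a unit $k\le\ell$ transmits $t\,y_{kj}^\mu$ and feeds $k$ with weight $t^{V-kj-1}$.
4. The loop block feeds the amplifier layers in series, and the last layer feeds $j$. These connections are all-to-all with weight $\ell^{-6}$, and the last ones are multiplied by $1-t^V$. At $t=0$ this chain has gain at least $f_0^{40}\ell^{154}$ in every pattern. The loop block transmits the reciprocal of that gain.

In item 4, Lemma 5 gives $\|M\|_F=O(\ell^{-26})$. Let $e_i(t)$ be the vector of prescribed weights onto unit $i$. It is polynomial in $t$. Moreover $e_i(0)$ does not depend on the $y$'s, vanishes for ordinary units, and has norm $o(1)$ uniformly in $i$.

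Order the units as relays, then hubs, then ordinary units. The graph among the relays is acyclic, so all leading minors of $A_{S_\mu}$ within the relays equal $1$.

Let $\tilde A$ be the Schur complement of the active relays in $A_{S_\mu}$. Its entries are those of $I$ minus the sums of weights of paths with interior in the active relays. For active hubs $j,j'$ and $k\in R_\mu$, we get exactly
$$\tilde A_{j'j}=t^V\delta_{j'j},\qquad \tilde A_{kj}=-t^{V-kj}y_{kj}^\mu. \tag{9}$$
Thus the leading minors that end at a hub are positive for $t>0$.

### D. Solution of the sign equations

For a pattern $\mu$, list its active hubs as $j_1>\dots>j_{r_\mu}$ and its active ordinary units as $k_1<k_2<\cdots$. For $1\le h\le|R_\mu|$, put
$$\Pi_{\mu h}=\prod_{b=1}^{\min(h,r_\mu)}y^\mu_{k_{h+1-b},\,j_b}. \tag{10}$$
Each variable $y_{kj}^\mu$ occurs in at most one of these products.

**Lemma 6.** *Whp, for every array of signs $\sigma_{\mu h}$, there are nonzero numbers $y_{kj}^\mu$ of the permitted form with $\operatorname{sign}\Pi_{\mu h}=\sigma_{\mu h}$ for all $\mu,h$.*

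*Proof.* If $h\le r_\mu$, the product contains $y^\mu_{k_1j_h}$. This factor is arbitrary, since $k_1\le\ell$, so these equations can be fixed last. It remains to solve those with $h>r_\mu$, each of which has at least $\rho$ factors. We do so using the form (8) for all $k$.

*Step 1: the gate vectors.* Fix a hub and a class. Whp, for all such choices, two properties hold. First, $|\zeta^\mu|\ge c\sqrt m$ for every $\mu$. Second, for each $d\le m/4$, any $2d$ of the vectors $\zeta^\mu$ contain $d$ that span a parallelepiped of volume at least $(c\sqrt m)^d$.

To see this, note that the distance of $\zeta^\mu$ from a fixed subspace of dimension at most $m/2$ has mean square at least $f_0(1-f_0)m/2$. It is a convex 1-Lipschitz function of independent bits. By Talagrand's concentration inequality [13], it exceeds $c\sqrt m$ except with probability $e^{-c'm}$. Expose $2d$ vectors in order. More than $d$ of them fail to be this far from the span of their predecessors with probability at most $4^de^{-c'md}$. This beats the $n^{2d}$ choices, and the union over hubs and classes.

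*Step 2: one linear form.* Let $w,w'$ be independent and uniform in the ball of radius $1/(2\sqrt m)$ in $\mathbb R^m$. Let the $\omega_\iota$ be independent and uniform on $[-1,1]$. For a subset $T$ of the class, define
$$\chi(T)=E_w\prod_{\mu\in T}\operatorname{sign}\big(w\cdot\zeta^\mu-\omega_{\iota(\mu)}\big),\qquad\beta(T)^2=E_\omega\chi(T)^2 .$$
Put $\Delta_\mu=(w-w')\cdot\zeta^\mu$. Since $|w\cdot\zeta^\mu|\le1/2$ and the labels are distinct,
$$\beta(T)^2=E\prod_{\mu\in T}(1-|\Delta_\mu|)\le E\,e^{-\sum_{\mu\in T}|\Delta_\mu|}.$$
The volumes of the unit balls in dimensions $k-1$ and $k$ have ratio at most $\sqrt k$. So each $d$-dimensional orthogonal projection of $w$ has density at most $(2m)^d$. For $d$ vectors as in Step 1, the $\Delta_\mu$ therefore have joint density at most $(C\ell^6)^d$.

Suppose $1\le|T|<2\ell^7$. Each $|\Delta_\mu|$ exceeds $c\ell^{-6}$ with probability at least $1/2$, so Hölder's inequality gives
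$$\beta(T)^2\le\max_{\mu\in T}Ee^{-|T||\Delta_\mu|}\le e^{-c|T|/\ell^7}.$$

Otherwise let $d=\min(\lfloor|T|/(2\ell^7)\rfloor,\lfloor m/4\rfloor)$, and choose $\ell^7$ disjoint subsets $T'\subset T$ of size $2d$. Hölder's inequality and the density bound give
$$\beta(T)^2\le\max_{T'}Ee^{-\ell^7\sum_{\mu\in T'}|\Delta_\mu|}\le(C\ell^6)^d(2/\ell^7)^d\le\ell^{-d/2}.$$

Since $\rho\asymp\ell^8$, in both cases $\beta(T)^\rho\le e^{-c\ell|T|}+e^{-crm\log N}$. As $n=o(rm\log N)$ and $\beta(\emptyset)=1$, for large $N$ we obtain
$$\sum_T\beta(T)^\rho\le(1+e^{-c\ell})^n+2^ne^{-crm\log N}\le1+N^{-5}. \tag{11}$$

*Step 3: all equations.* Draw all $\omega_{kj\iota}$ and $w_{kj\gamma}$ independently as in Step 2. Let $\mathcal E$ be the set of remaining equations of one class, and let $\mathcal E_{kj}$ be those involving the form $(k,j)$. Identify $\mathcal E_{kj}$ with a subset of the class. Given the $\omega$'s, expanding the indicators of the equations shows that they all hold with probability at least
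$$2^{-|\mathcal E|}(1-\Xi),\qquad \Xi=\sum_{\emptyset\ne\mathcal T\subset\mathcal E}\ \prod_{k,j}\big|\chi_{kj}(\mathcal T\cap\mathcal E_{kj})\big|.$$
The quantity $\Xi$ does not depend on the signs $\sigma$.

Each equation lies in at least $\rho$ of the sets $\mathcal E_{kj}$. Independence of the $\omega$'s and Finner's inequality [14] give
$$1+E_\omega\Xi\le\sum_{\mathcal T\subset\mathcal E}\prod_{k,j}\beta_j(\mathcal T\cap\mathcal E_{kj})\le\prod_{k,j}\Big(\sum_T\beta_j(T)^\rho\Big)^{1/\rho}.$$
The last inequality follows by summing over one element of $\mathcal E$ at a time, using Hölder's inequality and the monotonicity of $\ell^q$ norms.

By (11), $E_\omega\Xi\le N^{-3}$. So one choice of the $\omega$'s has $\Xi<1$ in every class. Each class then has a solution in its own vectors $w_{kj\gamma}$, and almost surely no form vanishes. ∎

### E. Calculating the leading minors

We now prove Proposition 1.

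*The weights from ordinary units.* At $t=0$, the prescribed input to unit $i$ is a constant plus a vector of norm $o(\sqrt N)$, by (F1). Uniform weights on $R\setminus\{i\}$, of norm $o(1)$, cancel the constant up to another such vector. So Lemma 2 applies with $\varsigma=A_{ii}$, and gives weights satisfying the strict fixed-point conditions of unit $i$.

In setting (I), choose $g_0<g_1<g$ with $\alpha<\alpha_c(g_0)$, so that the row has norm below $g$. Lemma 2 with $\varsigma=\theta=0$ and $e=0$ gives a nonzero vector whose positive multiples can be added without breaking the conditions. Add the multiple that makes the norm exactly $g_i:=g$.

In setting (II), use (4) to choose $g_0$ for ordinary units, and take $g_0$ large for helpers. Choose any solution other than the minimum-norm solution of the equalities, and let $g_i$ be the norm of its off-diagonal row.

By Lemma 4(a), the equalities of unit $i$ define an affine space $\bar w_i(t)+L_i$, with $\bar w_i(t)\perp L_i$ continuous in $t$. For a unit vector $u_i\in L_i$, take the weights from $R\setminus\{i\}$ to be
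$$\bar w_i(t)+\varrho_i(t)u_i,\qquad\varrho_i(t)=\big(g_i^2-|e_i(t)|^2-|\bar w_i(t)|^2\big)^{1/2}.$$
We have $\varrho_i(0)>0$. The strict inequalities hold at $t=0$ for $u_i$ in a nonempty open subset $O_i$ of the unit sphere of $L_i$. For such $u_i$, all conditions, including the norm, hold for small $t$. Fix $u_i\in O_i$ arbitrarily for the relays.

*Nonvanishing minors.* Let $Z$ consist of the ordinary columns of $\tilde A$ at $t=0$. It does not depend on the $y$'s. Its row $i$ is a fixed vector minus $\varrho_i(0)u_i$, restricted to $R_\mu$. Let $Z_{\mu h}$ be its minor with columns $T=\{k_1,\dots,k_h\}$ and rows
$$\{j_1,\dots,j_{\min(h,r_\mu)}\}\cup\{k_b:\ b\le h-r_\mu\}.$$
We claim that $Z_{\mu h}$, which is affine in each $u_i$, is not identically zero on $\prod L_i$.

We use Rado's theorem [15]: a family of subspaces has linearly independent representatives if every subfamily of $b$ members spans at least $b$ dimensions. Apply it to the restrictions $L_i|_T$.

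A subfamily of fewer than $K$ members satisfies the condition by Lemma 4(a). A hub alone spans at least $\min(K,h)$ dimensions. A subfamily without hubs has at most $h-1$ members, each spanning at least $\min(K,h-1)$ dimensions.

If $T\ne R_\mu$, a subfamily of at least $K$ members spans $\mathbb R^T$, by Lemma 4(b). So the part of $Z_{\mu h}$ that is linear in every $u_i$ is nonzero.

If $T=R_\mu$, set the row $k_1$ aside. The same argument gives $h-1$ independent representatives for the other rows, all orthogonal to $v^\mu|_T$. The row $k_1$ has inner product $-\theta\ne0$ with $v^\mu|_T$, by its fixed-point equation, so it completes them to a basis. This proves the claim.

An open subset of a sphere of positive dimension affinely spans its ambient space. So each $Z_{\mu h}$ is nonzero on a dense open subset of $\prod O_i$. Choose the $u_i$ so that all these minors are nonzero.

*The dominant term.* The leading minor of $A_{S_\mu}$ ending at $k_h$ equals the corresponding minor of $\tilde A$. Expand it along the hub columns, using (9). Each hub column selects either its own diagonal entry or a row of $T$, and these rows are distinct. The resulting power of $t$ is $Vr_\mu-\sum kj$, where the sum runs over the selected pairs.

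By the rearrangement inequality, this sum has a unique maximizer, namely the pairs $(k_{h+1-b},j_b)$ of (10). The complementary minor tends to $Z_{\mu h}$ as $t\to0$, and all other complementary minors stay bounded. The leading minor is therefore
$$t^{\,Vr_\mu-\sum_bk_{h+1-b}\,j_b}\big(\pm Z_{\mu h}\Pi_{\mu h}+o(1)\big)\qquad(t\to0),$$
where the sign does not depend on the $y$'s. By Lemma 6, choose the $y$'s so that every $\pm Z_{\mu h}\Pi_{\mu h}$ is positive. There are finitely many minors, so one small $t>0$ makes them all positive. ∎

### F. Derivation of Theorems 1–3

We need the following form of the Fisher–Fuller theorem [7].

**Lemma 7.** *Let $B(\epsilon)\to B$ as $\epsilon\downarrow0$, where the real $k\times k$ matrix $B$ has positive leading minors $\Delta_1,\dots,\Delta_k$. For integers $i_1<\dots<i_k$ and small $\epsilon$, all eigenvalues of $\mathrm{diag}(\epsilon^{i_b})B(\epsilon)$ are real and positive.*

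*Proof.* The sum of its principal minors of order $b$ is $\epsilon^{i_1+\dots+i_b}(\Delta_b+o(1))$. Put $\Delta_0=1$. Evaluated at $\epsilon^{i_b}x$ and rescaled, the characteristic polynomial converges to $\pm x^{k-b}(\Delta_{b-1}x-\Delta_b)$. So there is a real eigenvalue asymptotic to $\epsilon^{i_b}\Delta_b/\Delta_{b-1}$ for each $b$, and these $k$ eigenvalues are distinct. ∎

Number the units in the order of Proposition 1, and let $D=\mathrm{diag}(\epsilon^i)$. For one small $\epsilon$, all the matrices $(DA)_{S_\mu}$ have positive spectrum.

*Proof of Theorem 1.* For (a), use setting (I) with $\tau_i=\epsilon^{-i}$. Part (b) is Lemma 3. ∎

*Proof of Theorem 2.* If $\alpha<\alpha_G$, choose a finite $g$ with $\alpha<\alpha_c(g)$ and use setting (I). The network with weights $I-DA$, thresholds $\epsilon^i\theta$ and unit time constants has all patterns as attractors.

Conversely, suppose all patterns are attractors. Then $A_{S_1}$ has positive trace, so $A_{ii}>0$ for some $i$. Dividing row $i$ of $A$, and $\theta_i$, by $A_{ii}$ gives a unit without self-coupling that satisfies all its fixed-point conditions. For $\alpha>\alpha_G$, Lemma 3 with $g=\infty$ excludes this for all $i$ at once. ∎

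*Proof of Theorem 3.* Set one unit aside and call it $0$. Apply Proposition 1 to the others, in setting (I) with large $g$ if $\alpha<\alpha_G$, and in setting (II) otherwise. For a small $\delta>0$, put
$$u_i=\delta^{-i},\qquad c_i=\frac{1-\epsilon^iA_{ii}}{u_i},\qquad \hat A=\begin{pmatrix}1&u^T\\ c&DA+cu^T\end{pmatrix}.$$
The weights $I-\hat A$ have zero diagonal.

Choose $\Theta>\max_\mu u\cdot v^\mu$. Extend each $v^\mu$ to $\hat v^\mu$ by $\hat v_0^\mu=\Theta-u\cdot v^\mu>0$, and take thresholds $\hat\theta_0=-\Theta$ and $\hat\theta_i=\epsilon^i\theta-c_i\Theta$. Then $\hat A\hat v^\mu+\hat\theta$ has entry $0$ at unit $0$ and entry $\epsilon^i((Av^\mu)_i+\theta)$ at unit $i$. So every $\hat v^\mu$ is a strict fixed point.

Restrict to $\{0\}\cup S$, with $S=S_\mu$. There,
$$\hat A=\begin{pmatrix}1&0\\c_S&I\end{pmatrix}\begin{pmatrix}1&0\\0&D_SA_S\end{pmatrix}\begin{pmatrix}1&u_S^T\\0&I\end{pmatrix}.$$
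Permuting the factors cyclically, this matrix has the same spectrum as
$$\mathrm{diag}(1,D_S)\,B(\epsilon),\qquad B(\epsilon)=\begin{pmatrix}1+u_S\cdot c_S&u_S^T\\A_Sc_S&A_S\end{pmatrix}.$$
As $\epsilon\to0$ we have $c_i\to\delta^i$. Let $T$ be an initial segment of $S$ and $T'=S\setminus T$. The leading minor of the limit on $\{0\}\cup T$ is
$$\det A_T\,\big(1+|T'|-u_T^TA_T^{-1}A_{TT'}c_{T'}\big).$$
The last term is $O(\delta)$, because $u_ic_j=\delta^{j-i}$ and $i<j$ for $i\in T$, $j\in T'$. Fix $\delta$ so small that all these minors are positive. Lemma 7 then gives one $\epsilon$ for which every $\hat v^\mu$ is an attractor.

These attractors differ from the patterns only at unit $0$ and, in setting (II), at the helpers. ∎
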